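# REGULARIZED DECONVOLUTION: BOUNDARY BIAS THAT LEAVES THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

> A smooth function on an interval is estimated from noisy values of its noncircular convolution with a fixed kernel, using a penalty on a derivative of order at least two. The kernel is either Gaussian, or band-limited with a bounded nonnegative transform satisfying Szegő's condition. We find the uniform asymptotic form of the bias caused by a violated natural boundary condition, when the smoothing parameter tends to zero no faster than $n^{-3/2}$. There is no boundary layer. The bias oscillates across the whole interval, under an envelope that vanishes at both ends. The smallest attainable integrated mean square error is determined, with its constant.

*Key words and phrases.* Regularization, deconvolution, boundary effects, Legendre series, spheroidal functions.

## 1. Introduction and summary

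Suppose that $x_i=(Af)(t_i)+\varepsilon_i$ is observed at $t_i=-1+2i/n$, $i=1,\dots,n$. The errors are uncorrelated, with mean zero and variance $\sigma^2>0$, and

$$(Af)(t)=\int_{-1}^1 w(t-s)f(s)\,ds. \tag{1.1}$$

Fix $m\ge2$. The regularized estimate $g$ minimizes

$$\frac1n\sum_{i=1}^n\{x_i-(Ag)(t_i)\}^2+\lambda\int_{-1}^1\{g^{(m)}(t)\}^2\,dt \tag{1.2}$$

over the Sobolev space $H^m$. We write $b=Eg-f$ for its bias. Whatever the data, $g$ satisfies the natural boundary conditions

$$g^{(j)}(\pm1)=0,\qquad m\le j\le 2m-1. \tag{1.3}$$

Rice and Rosenblatt (1983) studied, for $m=2$, what happens when $f$ does not satisfy them. For the smoothing spline the bias is then dominated by a layer that decays exponentially away from the offending end. For periodic kernels with Fourier coefficients of order $k^{-\beta}$, they found an integrated squared bias of order $N^{-5}$ if $f''$ is nonzero at an end, and of order $N^{-7}$ if only $f'''$ is. Here $N=\lambda^{-1/(2\beta+4)}$ measures the number of frequencies resolved. They examined the noncircular operator (1.1) in one computation, with a triangular kernel (their Figure 4). There a violation at one end produced an effect at that end alone.

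We ask whether the effect of a violated boundary condition has to stay near the boundary. It does not for the following two classes of kernels.

**(G)** $w(x)=\exp(-\gamma x^2/2)$ with $\gamma>0$. In this case put $\kappa=1$.

**(B)** $w(x)=\int_{-1}^1e^{i\Omega\omega x}h(\omega)\,d\omega$, where $\Omega>0$, $h$ is even, bounded and nonnegative, and $\int_{-1}^1(1-\omega^2)^{-1/2}\log h(\omega)\,d\omega>-\infty$. In this case put $\kappa=2$ and $\gamma=0$.

Class (B) contains $\sin x/x$, its square, and $J_1(x)/x$. Throughout the paper $w$ is a fixed kernel of one of these classes. Except in the minimization over $\lambda$ in Theorem 4, limits are taken as

$$n\to\infty,\qquad \lambda\to0,\qquad \lambda\ge n^{-3/2}. \tag{1.4}$$

In Section 5 we define an integer $N=N(\lambda)$ and a number $\theta=\theta(\lambda,n)\in[0,1]$, neither depending on $f$. Roughly, the estimate recovers $N$ components of $f$ and loses a fraction $\theta$ of the next. They satisfy

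$$N\sim\frac{\log(1/\lambda)}{2\kappa\log\log(1/\lambda)}, \tag{1.5}$$

and $\theta$ is close to 0 or 1 for most values of $\log\lambda$.

Our assumption on $f$ specifies the first of the conditions (1.3) that fails.

**(F)** For some $l\in\{0,\dots,m-1\}$, we have $f\in H^{2m+2l}$, $f^{(j)}(\pm1)=0$ for $m\le j<m+l$, and $f^{(m+l)}(1)$, $f^{(m+l)}(-1)$ are not both zero.

Set

$$\alpha=m+2l+\tfrac32,\qquad c=\frac{2^{l+1-m}(m+l)!}{l!\,(m-1-l)!},$$

$$F=(-1)^{m+l}f^{(m+l)}(1),\qquad G=(-1)^Nf^{(m+l)}(-1).$$

For a real polynomial $q$ that vanishes at $\pm1$, let

$$W_N[q](\varphi)=\Big(\frac2{\pi\sin\varphi}\Big)^{1/2}\operatorname{Re}\Big[q(e^{i\varphi})\exp i\big\{(N+\tfrac12)\varphi-\tfrac\pi4-\tfrac\gamma4\sin2\varphi\big\}\Big].$$

This is $O(\sin^{1/2}\varphi)$, and we give it the value zero at $\varphi=0,\pi$.

**THEOREM 1.** *Assume* (F) *and* (1.4). *Then, uniformly for $0\le\varphi\le\pi$,*

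$$N^\alpha\,b(\cos\varphi)=W_N[q](\varphi)+o(1), \tag{1.6}$$

*where*

$$q(z)=c\,(z^2-1)^{m-1}\big[(F+G)\{\theta+(1-\theta)z^2\}+(F-G)z\big]. \tag{1.7}$$

**THEOREM 2.** *Under the same assumptions, for every interval $J\subset[-1,1]$,*

$$N^{2\alpha}\int_Jb^2=\frac1\pi\int_{\{\varphi\in[0,\pi]:\ \cos\varphi\in J\}}|q(e^{i\varphi})|^2\,d\varphi+o(1). \tag{1.8}$$

*In particular,*

$$\int_{-1}^1b^2\sim c^2\binom{2m-2}{m-1}\Big\{2(F^2+G^2)-\Big(4-\frac2m\Big)\theta(1-\theta)(F+G)^2\Big\}N^{-2\alpha}. \tag{1.9}$$

The leading term of the bias depends on $f$ only through two boundary values, yet it vanishes at the boundary. Every subinterval carries a share of $\int b^2$ that is bounded away from zero. Discarding the ends of the estimate therefore does not improve the order of the error. For $m=2$ the orders in (1.9) are $N^{-7}$ and $N^{-11}$, in place of $N^{-5}$ and $N^{-7}$.

If the violation is at $t=1$ alone, (1.8) says that the squared bias is spread with density proportional to

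$$(1-t)^{m-3/2}(1+t)^{m-1/2}\{1-2\theta(1-\theta)(1-t)\}. \tag{1.10}$$

For $\theta=0$ or 1 this is a beta density, the same for all kernels in (G) and (B).

The next result confirms that the boundary values are the cause of this global error.

**THEOREM 3.** *Let $f\in H^{2m+r}$ for an integer $r\ge0$, and suppose that $f$ satisfies* (1.3). *Then under* (1.4), *$\int b^2=o(N^{-4m-2r})$.*

Finally, no deterministic choice of $\lambda$ removes the effect.

**THEOREM 4.** *Under* (1.4), *$E\sup_t|g(t)-Eg(t)|^2=O(N/(n\lambda))$. If* (F) *holds, then as $n\to\infty$,*

$$\inf_{\lambda>0}E\!\int(g-f)^2\sim c^2\binom{2m-2}{m-1}\Big\{2(F^2+G^2)-\Big(1-\frac1{2m}\Big)(|F|+|G|)^2\Big\}\Big(\frac{2\kappa\log\log n}{\log n}\Big)^{2\alpha}.$$

When $\lambda\ge n^{-1+\epsilon}$ for some $\epsilon>0$, the first assertion shows that (1.6) also describes the error $g-f$ itself, in probability.

The closest earlier results, after those of Rice and Rosenblatt, are the convergence rates of Cox (1988), Lukas (1988), Utreras (1988) and Nychka and Cox (1989). These are rates in norm, chiefly for problems with polynomially decreasing eigenvalues. Locality of the smoothing spline itself was studied by Nychka (1995). Mair and Ruymgaart (1996) and Bissantz et al. (2007) give norm bounds that cover severely ill-posed problems, and Kent and Ruppert (2022) treat a derivative penalty on the whole line. Powers of $\log\log n/\log n$ are familiar in deconvolution with compact support; see Meister (2007). We know of no earlier determination of the local bias of (1.2) for the kernels (G) or (B).

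Three classical ideas enter the proofs. We use the commuting differential operator of Slepian and Pollak (1961), together with their method of computing ratios of eigenvalues. The lower bound in Lemma 1 and the factorization in Lemma 3 are based on Szegő's theory of orthogonal polynomials (Szegő, 1975). The meeting of boundary conditions by a few polynomials of high degree, seen most simply in Section 2, is the mechanism of Lanczos's tau method (Gottlieb and Orszag, 1977).

Our results do not cover kernels of finite smoothness, such as the triangle. Since $N$ grows very slowly, we make no claim about the accuracy of the approximations at moderate sample sizes.

## 2. Examples

Rice and Rosenblatt used $f(t)=\cos2\pi t+4\cos\pi t$ on $[0,1]$, with $m=2$. It violates (1.3) only at $t=0$. After a change of scale, Theorem 2 gives

$$\int_0^1b^2\sim4\pi^4\{2-3\theta(1-\theta)\}N^{-7},$$

spread with density proportional to $t^{1/2}(1-t)^{3/2}\{1-4\theta(1-\theta)t\}$. The density is largest at a point between $1/6$ and $1/4$. The share of the far half $[\frac12,1]$ lies between $\frac12-\frac{16}{15\pi}\approx0.16$ and $\frac12-\frac2{3\pi}\approx0.29$.

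A simpler problem can be solved exactly and shows the mechanism. Let $f(t)=t^2/2$ on $[-1,1]$, and let $N\ge4$ be even. Minimize $\int(g'')^2$ among functions whose moments of order less than $N$ agree with those of $f$. The error $e=g-f$ is orthogonal to polynomials of degree less than $N$, and $e^{(4)}$ is such a polynomial. Being even, $e$ is a combination of the Legendre polynomials $P_N$ and $P_{N+2}$. The conditions $e''(1)=-1$ and $e'''(1)=0$ give

$$e=\frac1{4N+6}\Big\{(N-2)(N+3)\frac{P_{N+2}}{P_{N+2}''(1)}-N(N+5)\frac{P_N}{P_N''(1)}\Big\}.$$

Since $P_N''(1)\sim N^4/8$, the two coefficients are asymptotic to $\pm2N^{-3}$. Hence $\int e^2\sim8N^{-7}$, which is the value in (1.9) for $\theta=1$. The squared error is spread according to the semicircle law. No layer forms because only boundedly many polynomials are available to build one.

## 3. A Legendre representation of the kernel

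We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(-1,1)$. Constants $C$ do not depend on $k,N,n$ or $\lambda$, and $\asymp$ denotes two-sided bounds with such constants.

Let $p_k=(k+\frac12)^{1/2}P_k$ and $\hat u_k=\langle u,p_k\rangle$, and identify operators with their matrices in this basis. Let $\Pi_N$ be the projection onto the indices $k\ge N$. For $R>0$ put

$$\mathcal G_Nu(z)=\sum_{k\ge0}\hat u_kz^{k-N},\qquad \|u\|_{R,N}^2=\sum_{k\ge0}|\hat u_k|^2R^{2(k-N)}.$$

Thus $\|u\|_{R,N}$ is the root mean square of $\mathcal G_Nu$ on $|z|=R$. Let $\mathcal H_R$ be the space of sequences for which it is finite. Operator norms on $\mathcal H_R$ do not depend on $N$. The functions that lie in every $\mathcal H_R$ are the entire functions.

Call a matrix *negligible* if it is compact on every $\mathcal H_R$. Since $\mathcal H_{1/R}$ is dual to $\mathcal H_R$, the transpose of a negligible matrix is negligible. A sufficient condition is that each column lie in every $\mathcal H_R$, and that for large $k$ the $(j,k)$ entry be at most $\epsilon_k^{1+|j-k|}$ in modulus, where $\epsilon_k\to0$.

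If $U-I$ is negligible and $U$ is injective on $L^2$, then $U$ is invertible on every $\mathcal H_R$ and $U^{-1}-I$ is negligible. Indeed, the Fredholm alternative makes $U$ and $U^T$ invertible on $L^2$, and then on its subspaces $\mathcal H_R$, $R>1$. Duality gives the case $R<1$.

Multiplication by $t$ has a tridiagonal matrix $X$, with zero diagonal and off-diagonal entries tending to $\frac12$. It is bounded on every $\mathcal H_R$. By power series, so is multiplication by $\rho^{\pm1}$, where

$$\rho(t)=e^{-\gamma t^2/2},\qquad \tilde\rho(z)=\rho\{(z+z^{-1})/2\}.$$

Differentiation is given by

$$\widehat{(u')}_k=\sum_{j>k,\ j-k\text{ odd}}\{(2k+1)(2j+1)\}^{1/2}\hat u_j, \tag{3.1}$$

and for $u\in H^1$ and $k\ge1$,

$$\hat u_k=\frac{\widehat{(u')}_{k-1}}{\{(2k-1)(2k+1)\}^{1/2}}-\frac{\widehat{(u')}_{k+1}}{\{(2k+1)(2k+3)\}^{1/2}}. \tag{3.2}$$

Iteration of (3.2) shows that $\sum k^{2r}\hat u_k^2<\infty$ for $u\in H^r$, and that

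$$\|\Pi_Nu\|_{R,N}\le CN^{-r}\|u^{(r)}\|_{R,N},\qquad N\ge2r. \tag{3.3}$$

Iteration of (3.1) bounds the $k$th coefficient of $u^{(r)}$ by $C\sum_{j>k}(j-k)^{r-1}j^r|\hat u_j|$. Young's inequality, with $(j/N)^r2^{j-N}\le C\max(1,4^{j-N})$, then gives

$$\|u^{(r)}\|_{2,N}\le CN^r(\|u\|+\|\Pi_Nu\|_{4,N}). \tag{3.4}$$

We shall use three limit rules. If $\mathcal G_Nv_N\to a$ in mean square on a circle $|z|=R$, then on that circle

$$\mathcal G_N(\rho^{\pm1}v_N)\to\tilde\rho^{\pm1}a,\qquad \mathcal G_N(Tv_N)\to0\quad\text{for negligible }T. \tag{3.5}$$

If the convergence holds on all such circles, then on $|z|=2$

$$(2N)^{-r}\mathcal G_N(v_N^{(r)})\to(z-z^{-1})^{-r}a. \tag{3.6}$$

All the maps involved are bounded uniformly in $N$, the last by (3.4). It is therefore enough to check the rules for $v_N=p_{N+j}$ with $j$ fixed. They then follow from the form of $X$, from compactness, and from (3.1), respectively.

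**LEMMA 1.** *There is an invertible matrix $U$, with $U-I$ negligible, such that the functions $\psi_k=\rho\,Up_k$ satisfy*

$$\|Au\|^2\asymp\sum_ks_k^2\langle u,\psi_k\rangle^2,\qquad u\in L^2. \tag{3.7}$$

*Here $s_k>0$, $s_{k+1}/s_k=O(1/k)$ and $\log(1/s_k)\sim\kappa k\log k$.*

Let $\zeta=\gamma$ in case (G) and $\zeta=i\Omega$ in case (B). Set $Ku(t)=\int_{-1}^1e^{\zeta ts}u(s)\,ds$ and $\chi_k=k(k+1)$. The self-adjoint operator

$$L=-\frac d{dt}(1-t^2)\frac d{dt}-\zeta^2t^2=\operatorname{diag}(\chi_k)-\zeta^2X^2$$

commutes with $K$, because $L_te^{\zeta ts}=L_se^{\zeta ts}$. On functions of a given parity, $L$ is tridiagonal with nonzero off-diagonal entries, so its eigenvalues there are simple. It thus has a real orthonormal basis of eigenfunctions $S_k$, of parity $(-1)^k$, with $KS_k=\mu_kS_k$. The $\mu_k$ are nonzero because $K$ is injective. By the minimax principle, the $S_k$ can be numbered so that their $L$-eigenvalues lie within $|\zeta|^2$ of $\chi_k$.

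For $j\ne k$ and $j+k$ large, the eigenvalue equation gives

$$|\langle S_k,p_j\rangle|\le\frac C{j+k}\max_{|i-j|\le2}|\langle S_k,p_i\rangle|.$$

Iterating shows that each $S_k$ is entire, and that $|\langle S_k,p_j\rangle|\le(C/k)^{|j-k|/2}$ for large $k$. With a suitable choice of signs, the orthogonal matrix $Y:p_k\mapsto S_k$ therefore has $Y-I$ negligible.

Differentiate $KS_k=\mu_kS_k$ and integrate against $S_{k-1}$ to obtain

$$\mu_k\langle S_k',S_{k-1}\rangle=\zeta\mu_{k-1}\langle XS_k,S_{k-1}\rangle.$$

By (3.1) and the decay just proved, the two inner products are asymptotic to $2k$ and $\frac12$. Hence

$$\mu_k/\mu_{k-1}\sim\zeta/(4k). \tag{3.8}$$

In case (G) we have $Au=\rho K(\rho u)$, so the lemma holds with $U=Y$ and $s_k=|\mu_k|$.

In case (B), let $\langle\cdot,\cdot\rangle_h$ be the inner product with weight $h$. Let $\nu_k$ be the real number $\mu_k$ for even $k$, and $\mu_k/i$ for odd $k$. Since $h$ is even,

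$$\langle AS_k,S_j\rangle=\nu_j\nu_k\langle S_j,S_k\rangle_h. \tag{3.9}$$

Orthonormalize $S_0,S_1,\dots$ in this inner product to get $\pi_0,\pi_1,\dots$, and put $a_{kj}=\langle S_j,\pi_k\rangle_h$. These numbers are bounded, and they vanish for $j<k$. We claim that $\inf_k a_{kk}>0$.

First let $u$ be a polynomial of degree at most $k$. The condition on $\log h$ provides an outer function $D$ in the unit disc with $|D(e^{i\varphi})|^2=h(\cos\varphi)|\sin\varphi|$. The function $D(z)z^ku\{(z+z^{-1})/2\}$ has Hardy norm at most $C\|u\|_h$, and $D$ has no zeros. Evaluation on $|z|=\frac12$ shows that $|u|\le C2^k\|u\|_h$ on the corresponding ellipse. Bernstein's bound for polynomial approximation now gives $|\hat u_j|\le C2^{k-j}\|u\|_h$, and so

$$\|u\|_{4,k}\le C\|u\|_h. \tag{3.10}$$

Next take $v=a_{kk}\pi_k$. Then $Y^{-1}v$ is a polynomial of degree $k$ whose $k$th Legendre coefficient is 1, so $\|v\|_{4,k}\ge C^{-1}$. By compactness, the tail $\Pi_{k+1}v=\Pi_{k+1}(Y-I)Y^{-1}v$ is $o(\|v\|_{4,k})$ in the norm $\|\cdot\|_{4,k}$, and hence also in $\|\cdot\|_h$. Applying (3.10) to $v-\Pi_{k+1}v$ gives $\|v\|_{4,k}\le C\|v\|_h=Ca_{kk}$ for large $k$. This proves the claim.

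Now put

$$s_k=\nu_k^2a_{kk}^2,\qquad \psi_k=\sum_{j\ge k}\frac{\nu_ja_{kj}}{\nu_ka_{kk}}S_j.$$

Then $\psi_k=Y(I+T)p_k$, where $T$ is strictly lower triangular, and negligible by (3.8). The matrix $U=Y(I+T)$ is injective, hence invertible, and so the $\psi_k$ form a Riesz basis. By (3.9), $Au=\sum s_k\langle u,\psi_k\rangle\psi_k$, which gives (3.7). The assertions about $s_k$ follow from (3.8). ∎

## 4. The truncated problem

We first study the error that results when $\langle f,\psi_k\rangle$ is known exactly for $k<N$ and nothing else is known. Put

$$[u,v]=\langle u^{(m)},v^{(m)}\rangle,\qquad V_N=\operatorname{span}\{\psi_k:k<N\},\qquad Z_N=\{u\in H^m:u\perp V_N\}.$$

Note that $u\perp V_N$ if and only if $U^T\rho u$ is supported on indices $k\ge N$. Likewise $u\in V_N$ if and only if $U^{-1}\rho^{-1}u$ is supported on $k<N$.

**LEMMA 2.** *There is a $k_0$ such that $\|u\|\le CN^{-m}\|u^{(m)}\|$ for all $N\ge k_0$ and $u\in Z_N$. If $v\in H^r$, its distance in $L^2$ from $V_N$ is $o(N^{-r})$.*

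For $u\in Z_N$, compactness and (3.3) give

$$\|u\|\le C\|\Pi_NU^T\rho u\|\le C\|\Pi_N\rho u\|+o(1)\|u\|\le CN^{-m}\|u^{(m)}\|+o(1)\|u\|.$$

This proves the first assertion. The distance in the second is at most $C\|\Pi_NU^{-1}\rho^{-1}v\|$. The entries of $U^{-1}$ are $O(2^{-|j-k|})$, since it is bounded on $\mathcal H_2$ and $\mathcal H_{1/2}$. It therefore preserves the property $\sum k^{2r}\hat u_k^2<\infty$, which $u=\rho^{-1}v$ has. ∎

For $N\ge k_0$, then, $Z_N$ is a Hilbert space under $[\cdot,\cdot]$. Let $e_N=e_N(f)$ be the element of $Z_N$ that minimizes $[f+e,f+e]$. For $k\ge k_0$, let $u_k$ be a unit vector of $Z_k$ orthogonal to $Z_{k+1}$ in this inner product. Since $\bigcap Z_k=\{0\}$, the $u_k$ with $k\ge N$ are an orthonormal basis of $Z_N$, and

$$e_N=-\sum_{k\ge N}f_ku_k,\qquad f_k=[f,u_k]. \tag{4.1}$$

Suppose that $[u,\cdot]$ vanishes on $Z_N$. Then $[u,\cdot]=\langle v,\cdot\rangle$ on $H^m$ for some $v\in V_N$. It follows that $(-1)^mu^{(2m)}=v$, that $u$ is entire, and that $u$ satisfies (1.3). This applies to $f+e_N$, and to $u_k$ with $N=k+1$.

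The next lemma shows that, as in Section 2, only boundedly many degrees of freedom survive.

**LEMMA 3.** *Let $d$ be 0 or 1. Suppose that along a sequence $N\to\infty$,*

$$\|v_N\|=1,\qquad v_N\perp V_N,\qquad v_N^{(2m)}\in V_{N+d}.$$

*Then $\|v_N\|_{R,N}$ is bounded for each $R$. Along a subsequence, locally uniformly for $z\ne0$,*

$$\mathcal G_Nv_N(z)\to q(z)\Phi(z),\qquad \Phi(z)=\exp\{-\gamma(z^2-z^{-2})/8\}, \tag{4.2}$$

*where $q$ is a nonzero real polynomial of degree less than $2m+d$.*

For $R\le1$ we have $\|U^T\rho v_N\|_{R,N}\le\|U^T\rho v_N\|\le C$, because only indices $k\ge N$ occur. Hence $\|v_N\|_{R,N}\le C$.

Now let $R>4$. The sequence $U^{-1}\rho^{-1}v_N^{(2m)}$ is supported on $k\le N$, so its norm is a nonincreasing function of $R$. By (3.3) and (3.4),

$$\|\Pi_Nv_N\|_{R,N}\le CN^{-2m}\|v_N^{(2m)}\|_{R,N}\le CN^{-2m}\|v_N^{(2m)}\|_{2,N}\le C(1+\|\Pi_Nv_N\|_{4,N}).$$

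Hölder's inequality bounds the last norm by $\|\Pi_Nv_N\|_{R,N}^{\log4/\log R}$. All these norms are finite, since $v_N$ is entire. They are therefore bounded, and the first assertion follows.

By Montel's theorem, a subsequence of $\mathcal G_Nv_N$ converges to a function $a$ holomorphic for $z\ne0$. It has real Laurent coefficients and mean square 1 on the unit circle. Apply (3.5) and (3.6) to the two support conditions. The first shows that $\tilde\rho a$ has no negative powers, and so is entire. The second shows that the expansion of $(z-z^{-1})^{-2m}a/\tilde\rho$ in $|z|>1$ contains only powers less than $d$. Now

$$\frac a\Phi=\tilde\rho a\,e^{\gamma(1+z^2)/4}=\frac a{\tilde\rho}\,e^{-\gamma(1+z^{-2})/4}.$$

The middle expression is entire, and the last is $O(|z|^{2m+d-1})$ at infinity. So $a/\Phi$ is a polynomial of the stated degree. ∎

Observe that $|\Phi|=1$ on the unit circle and $\Phi(\pm1)=1$. This is why the factor $\rho$ changes only the phase of the bias.

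**LEMMA 4.** *Suppose in addition that $v_N^{(m)}(\pm1)=o(N^{2m})$. Then the $v_N$ are uniformly bounded. Along any subsequence satisfying* (4.2), *$q(\pm1)=0$ and $v_N(\cos\varphi)=W_N[q](\varphi)+o(1)$ uniformly on $[0,\pi]$.*

Write $v=v_N$. By Lemma 3, $|\hat v_{N+j}|\le C2^{-|j|}$. Laplace's formula (Szegő, 1975, Theorem 8.21.2) states that

$$p_k(\cos\varphi)=\Big(\frac2{\pi\sin\varphi}\Big)^{1/2}\cos\{(k+\tfrac12)\varphi-\tfrac\pi4\}+O(k^{-1})$$

uniformly on compact subsets of $(0,\pi)$. Summing gives the approximation on such subsets.

Near the ends we use

$$p_k^{(j)}(\pm1)=(\pm1)^{k+j}\frac{(k+\frac12)^{1/2}}{2^jj!}\prod_{i=0}^{j-1}(\chi_k-\chi_i). \tag{4.3}$$

This gives $p_N^{(m)}(1)\sim N^{2m+1/2}/(2^mm!)$, and

$$p_{N+j}^{(m)}(1)/p_N^{(m)}(1)=1+O\{(1+|j|)^{2m+1}/N\}.$$

The hypothesis at $t=1$ therefore implies $\sum\hat v_k=o(N^{-1/2})$. In particular $q(1)=0$. Since $|p_N|\le(N+\frac12)^{1/2}$, we also obtain $v=\sum\hat v_k(p_k-p_N)+o(1)$ uniformly.

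Now $P_k(t)-P_{k+1}(t)=(1-t)P_k^{(1,0)}(t)$, and the Jacobi polynomial satisfies $|P_k^{(1,0)}(\cos\varphi)|\le C(k+1)^{-1/2}\varphi^{-3/2}$ on $(0,\pi/2]$ (Szegő, 1975, (4.5.4) and Theorem 7.32.2). Hence

$$|p_{k+1}(\cos\varphi)-p_k(\cos\varphi)|\le C\{\varphi^{1/2}+(k+1)^{-1/2}\}.$$

It follows that $|v(\cos\varphi)|\le C\varphi^{1/2}+o(1)$ on $[0,\pi/2]$. The same bound holds for $W_N[q]$, and the other end is symmetric. This proves both the boundedness and the uniform approximation. ∎

**LEMMA 5.** *Each of $\|u_k\|$, $\sup|u_k|$ and $|\langle u_k,\psi_k\rangle|$ is of exact order $k^{-m}$.*

Lemma 2 gives $\|u_k\|\le Ck^{-m}$. Lemmas 3 and 4 apply to $u_k/\|u_k\|$ with $d=1$, and give $\sup|u_k|\le C\|u_k\|$. Write $(-1)^mu_k^{(2m)}=\sum_{j\le k}a_j\psi_j$. By (3.4) and Lemma 3,

$$|a_k|\le C\|u_k^{(2m)}\|_{2,k}\le Ck^{2m}\|u_k\|\le Ck^m.$$

But $1=[u_k,u_k]=a_k\langle u_k,\psi_k\rangle$, so $|\langle u_k,\psi_k\rangle|\ge C^{-1}k^{-m}$. The remaining bounds follow because $\|\psi_k\|\le C$. ∎

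Consider next a function $f\in H^{2m+r}$ that satisfies (1.3). Integration by parts and Lemma 2 give

$$[e_N,e_N]=|[f,e_N]|=|\langle f^{(2m)},e_N\rangle|\le o(N^{-r})\|e_N\|\le o(N^{-m-r})\|e_N^{(m)}\|.$$

With the interpolation inequality $\sup|u|\le C\|u\|^{1-1/(2m)}\|u\|_{H^m}^{1/(2m)}$, this yields

$$\|e_N^{(m)}\|=o(N^{-m-r}),\qquad\|e_N\|=o(N^{-2m-r}),\qquad\sup|e_N|=o(N^{-2m-r+1/2}). \tag{4.4}$$

**LEMMA 6.** *Under* (F), *$f_k=O(k^{m-\alpha})$, and $N^\alpha e_N(\cos\varphi)=W_N[q_N](\varphi)+o(1)$ uniformly, where*

$$q_N(z)=c\,(z^2-1)^{m-1}\{F(1+z)+G(1-z)\}.$$

The functions whose $2m$th derivative lies in $\bigcup V_k$ form a dense subspace of $H^{2m}$. The boundary values in (1.3) map $H^{2m}$ continuously onto $\mathbb R^{2m}$, so they also map this subspace onto $\mathbb R^{2m}$. Choose $f_*$ in the subspace with the same boundary values as $f$. By (4.4) with $r=2l$, we have $\sup|e_N(f-f_*)|=o(N^{-\alpha})$, since $2m-\frac12\ge m+\frac32$.

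It remains to treat $e=e_N(f_*)$. For large $N$ it is nonzero and satisfies

$$e\perp V_N,\qquad e^{(2m)}\in V_N,\qquad e^{(j)}(\pm1)=-f^{(j)}(\pm1)\quad(m\le j<2m).$$

For entire $u$ and $0\le r<m$, define

$$M_r^\pm(u)=\sum_k\hat u_k\,\frac{p_k^{(m)}(\pm1)}{p_N^{(m)}(\pm1)}\Big(\frac{\chi_k-\chi_N}{2N}\Big)^r.$$

We evaluate these functionals in two ways.

First let $D_i(\chi)=\prod_{j=m}^{m+i-1}(\chi-\chi_j)$. By (4.3),

$$\sum_k\hat u_k\,p_k^{(m)}(\pm1)D_i(\chi_k)=(\pm2)^i\frac{(m+i)!}{m!}u^{(m+i)}(\pm1).$$

When $(\chi-\chi_N)^r$ is expanded in $D_0,\dots,D_r$, the coefficient of $D_i$ is asymptotic to $\binom ri(-N^2)^{r-i}$. For $u=e$ the terms with $i<l$ vanish, and so

$$p_N^{(m)}(\pm1)M_r^\pm(e)=-N^{r-2l}\Big\{(-2)^{-r}(\mp2)^l\binom rl\frac{(m+l)!}{m!}f^{(m+l)}(\pm1)+o(1)\Big\}.$$

As $N\to\infty$ with fixed parity, it follows that

$$\begin{gathered}N^\alpha M_r^\pm(e)\to0\quad(r<m-1),\\ N^\alpha M_{m-1}^+(e)\to2^m(m-1)!\,cF,\qquad N^\alpha M_{m-1}^-(e)\to2^m(m-1)!\,cG.\end{gathered} \tag{4.5}$$

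Second, apply Lemma 3 with $d=0$ to $v_N=e/\|e\|$. Every subsequence has a further subsequence, of fixed parity, on which (4.2) holds. The weight of $\hat u_{N+j}$ in $M_r^\pm$ tends to $(\pm1)^jj^r$ and is bounded by a fixed polynomial in $|j|$. By dominated convergence,

$$M_r^\pm(v_N)\to\Big(z\frac d{dz}\Big)^r(q\Phi)\Big|_{z=\pm1}. \tag{4.6}$$

These $2m$ limits are not all zero, because a nonzero polynomial of degree less than $2m$ cannot have $m$-fold zeros at both $1$ and $-1$. The limits in (4.5) are not all zero either. Hence $N^\alpha\|e\|$ tends to a finite positive limit $\ell$ along the subsequence.

Equations (4.5) and (4.6) now determine the polynomial $\ell q$ uniquely. Substituting $z=\pm e^x$ and using $\Phi(\pm1)=1$ shows that $q_N$ has the required derivatives, so $\ell q=q_N$.

Finally, $v_N^{(m)}(\pm1)$ is $O(N^{m+3/2})=o(N^{2m})$ if $l=0$, and is zero otherwise. Lemma 4 gives the uniform approximation along the subsequence, and hence along the whole sequence. The bound on $f_k$ follows from $f_ku_k=e_{k+1}-e_k$ and Lemma 5. ∎

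## 5. The regularized solution

We now show that the bias of (1.2) is, to first order, a convex combination of two successive truncation errors.

For $j<k_0$, choose $u_j\in H^m$ so that $\langle u_j,\psi_i\rangle=\delta_{ij}$ for $i<k_0$ and $[u_j,\cdot]$ vanishes on $Z_{k_0}$. Every $v\in H^m$ then has an expansion $v=\sum_{k\ge0}\xi_k(v)u_k$, with $\xi_k(v)=[v,u_k]$ for $k\ge k_0$. Moreover,

$$\|v\|_{H^m}^2\asymp\sum_k\xi_k(v)^2,\qquad[v,v]\ge\sum_{k\ge k_0}\xi_k(v)^2.$$

We write $f_k=[f,u_k]$ for all $k\ge0$, and put $\tau_k=s_k(k+1)^{-m}$.

Since $\langle u_j,\psi_k\rangle=0$ for $j>k$,

$$s_k\langle v,\psi_k\rangle=\sum_{j\le k}\frac{s_k\langle u_j,\psi_k\rangle}{\tau_j}\,\tau_j\xi_j(v).$$

By Lemma 5, the diagonal of this triangular matrix is bounded away from zero and infinity in modulus. Its other entries are $O(s_k/s_j)=O(k^{-1}2^{j-k})$, and so form a compact operator on $\ell^2$. The matrix is injective, hence invertible, and (3.7) becomes

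$$\|Av\|^2\asymp\sum_k\tau_k^2\xi_k(v)^2. \tag{5.1}$$

Let $Q(u,v)=n^{-1}\sum_i(Au)(t_i)(Av)(t_i)$ and $B=Q+\lambda[\cdot,\cdot]$. Comparing $Av$ with a step function gives

$$\big|\{2Q(v,v)\}^{1/2}-\|Av\|\big|\le C\|v\|/n. \tag{5.2}$$

For large $n$, therefore, $Q$ is positive definite on polynomials of degree less than $m$, and (1.2) has a unique minimizer for every $\lambda>0$. Under (1.4) we have $n^{-2}=o(\lambda)$, so (5.1) and (5.2) give

$$Q(v,v)\le C\sum(\tau_k^2+n^{-2})\xi_k(v)^2,\qquad B(v,v)\ge C^{-1}\sum(\tau_k^2+\lambda)\xi_k(v)^2. \tag{5.3}$$

The bias is determined by

$$Q(b,v)+\lambda[f+b,v]=0\qquad\text{for all }v\in H^m. \tag{5.4}$$

For small $\lambda$, define $N$ by

$$\tau_N\tau_{N+1}<\lambda\le\tau_{N-1}\tau_N. \tag{5.5}$$

Lemma 1 gives (1.5). With $\delta_k=N^{-1/2}2^{-|k-N|}$, it also gives

$$\lambda^{1/2}/\tau_k\le C\delta_k\quad(k<N),\qquad\tau_k/\lambda^{1/2}\le C\delta_k\quad(k>N). \tag{5.6}$$

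The number $\delta=n^{-1}\lambda^{-1/2}$ is at most $n^{-1/4}$. Since $N=O(\log n)$, it tends to zero faster than every power of $1/N$.

Let $b_*$ be the bias when $f=u_N$, and define $\theta=-\xi_N(b_*)$. Taking $v=b_*$ in (5.4) gives $B(b_*,b_*)=\lambda\theta$. The left side is at least $\lambda\theta^2$, so $0\le\theta\le1$. It is also at least $C^{-1}\tau_N^2\theta^2$. Taking $v=u_N$ instead gives $\lambda(1-\theta)=-Q(b_*,u_N)$. Thus

$$\theta\le C\lambda/\tau_N^2,\qquad1-\theta\le C(\tau_N\lambda^{-1/2}+\delta). \tag{5.7}$$

As $\lambda$ crosses the interval (5.5), $\theta$ passes continuously from near 0 to near 1. The passage occupies a bounded range of $\log\lambda$, while the length of the interval on that scale tends to infinity.

**LEMMA 7.** *If $|f_k|\le C(k+1)^{-\beta}$ for some $\beta>\frac12$, then under* (1.4)

$$\sup|b-\theta e_N-(1-\theta)e_{N+1}|=O(N^{-\beta-m-1/2}).$$

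Put $y=b-e_{N+1}$. By (5.4) and (4.1),

$$B(y,v)=-\lambda\sum_{k\le N}f_k\xi_k(v)-Q(e_{N+1},v). \tag{5.8}$$

From (5.3) and (5.6),

$$Q(e_{N+1},e_{N+1})\le C\lambda\sum_{k>N}(\delta_k^2+\delta^2)f_k^2\le C\lambda N^{-2\beta-1},$$

$$\lambda\sum_{k\le N}|f_k\xi_k(v)|\le C\lambda^{1/2}(|f_N|+N^{-\beta-1/2})B(v,v)^{1/2}.$$

Taking $v=y$ in (5.8) therefore gives

$$B(y,y)\le C\lambda(f_N^2+N^{-2\beta-1}). \tag{5.9}$$

In particular, $B(y,y)$ and $Q(b,b)$ are both $O(\lambda N^{-2\beta})$.

For $k<N$, (5.3) and (5.6) now give $|\xi_k(y)|\le C\delta_kN^{-\beta}$. For $k>N$, equation (5.4) with $v=u_k$ reads $\lambda\xi_k(y)=-Q(b,u_k)$, so $|\xi_k(y)|\le C(\delta_k+\delta)N^{-\beta}$. By Lemma 5 and $m\ge2$,

$$\sum_{k\ne N}|\xi_k(y)|\sup|u_k|=O(N^{-\beta-m-1/2}).$$

For the remaining coordinate, note that $y$ is linear in $f$. The part $f_Nu_N$ of $f$ contributes $-\theta f_N$ to $\xi_N(y)$. The part $f-f_Nu_N$ contributes $O(N^{-\beta-1/2})$, by (5.9) with $f_N$ replaced by zero. Since $-f_Nu_N=e_N-e_{N+1}$, the lemma follows. ∎

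*Proof of Theorems 1, 2 and 3.* Combine Lemma 6 with Lemma 7, taking $\beta=\alpha-m$. Since $W_{N+1}[q]=W_N[zq]$, we obtain (1.6) with $q=\theta q_N+(1-\theta)zq_{N+1}$. Replacing $N$ by $N+1$ changes the sign of $G$, and so this polynomial is (1.7).

Square (1.6) and integrate with $dt=\sin\varphi\,d\varphi$. The oscillating term tends to zero by the Riemann–Lebesgue lemma. It does so uniformly, because $q$ has bounded degree and bounded coefficients. This gives (1.8).

For $J=[-1,1]$, the main term of (1.8) is the sum of the squared coefficients of $q$. On the unit circle, $(z^2-1)^{m-1}$ has mean square $\binom{2m-2}{m-1}$. It is orthogonal to $z(z^2-1)^{m-1}$, and its inner product with $z^2(z^2-1)^{m-1}$ is $-(1-1/m)\binom{2m-2}{m-1}$. These values give the constant in (1.9). The expression in braces there is at least $(F^2+G^2)/m>0$, so the asymptotic equivalence holds.

Under the assumptions of Theorem 3, (4.4) gives $|f_k|\le\|e_k^{(m)}\|=o(k^{-m-r})$. The theorem follows from (4.4) and Lemma 7 with $\beta=m+r$. ∎

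*Proof of Theorem 4.* The function $y=g-Eg$ satisfies $B(y,v)=\sum\eta_k\xi_k(v)$, where $\eta_k=n^{-1}\sum_i\varepsilon_i(Au_k)(t_i)$. By (5.1), (5.2) and Lemma 5,

$$E\eta_k^2=\sigma^2Q(u_k,u_k)/n\le C\{\tau_k^2+n^{-2}(k+1)^{-2m}\}/n.$$

Hence, by (5.3) and (5.6),

$$\lambda\,E\|y\|_{H^m}^2\le C\,EB(y,y)\le C\sum_k\frac{E\eta_k^2}{\tau_k^2+\lambda}\le\frac{CN}n.$$

This proves the first assertion.

For the second, let $N_n=\log n/(2\kappa\log\log n)$, and write the claimed asymptotic value as $\Gamma N_n^{-2\alpha}$. The constant $\Gamma$ is the least value of the constant in (1.9). It is attained when $\theta=\frac12$ and the parity of $N$ makes $FG\ge0$. Fix $0<\epsilon<\frac12$.

For the upper bound, choose $N\sim(1-\epsilon)N_n$ of that parity. Throughout (5.5) we then have $\lambda=n^{-1+\epsilon+o(1)}$, so the variance is negligible. By (5.7) we may choose $\lambda$ with $\theta=\frac12$. The risk is then asymptotic to $\Gamma\{(1-\epsilon)N_n\}^{-2\alpha}$.

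For the lower bound, take any sequence $\lambda=\lambda(n)$. After passing to a subsequence, one of three cases holds.

(a) *$\lambda\to0$ and $\lambda\ge n^{-1-\epsilon}$.* Then $N\le(1+\epsilon+o(1))N_n$. By (1.9) the risk is at least $(\Gamma+o(1))\{(1+\epsilon)N_n\}^{-2\alpha}$.

(b) *$\lambda$ is bounded away from zero.* By (5.4), $Eg$ satisfies (1.3) and $\|(Eg)^{(2m)}\|\le C\|b\|$. If $\|b\|\to0$ along a subsequence, then $Eg$ would converge to $f$ in $H^{2m}$. Then $f$ would satisfy (1.3), contrary to (F). So the risk is bounded away from zero.

(c) *$\lambda<n^{-1-\epsilon}$.* By Lemma 1 we can choose $M=O(\log n)$ with $\tau_M^2=n^{-1-\epsilon/2+o(1)}$. Let $\mathcal R$ be the linear map from the data vector to the estimate. Let $x$ be the vector with entries $(Au_M)(t_i)$, so that $|x|^2\le Cn\tau_M^2$, and write $\mathcal Rx=u_M+v$. Comparison with $u_M$ in (1.2) gives $Q(v,v)\le\lambda$.

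If $\|v\|\le1$, then (3.7) and (5.2) give

$$s_M|\langle v,\psi_M\rangle|\le C(\lambda^{1/2}+n^{-1})=o(\tau_M),$$

and Lemma 5 yields $\|\mathcal Rx\|\ge C^{-1}M^{-m}$. If $\|v\|>1$, the same lower bound is immediate. The integrated variance is $\sigma^2$ times the squared Hilbert–Schmidt norm of $\mathcal R$. It is therefore at least

$$\sigma^2\|\mathcal Rx\|^2/|x|^2\ge C^{-1}M^{-2m}/(n\tau_M^2)\to\infty.$$

Letting $\epsilon\to0$ completes the proof. ∎

## REFERENCES

BISSANTZ, N., HOHAGE, T., MUNK, A. and RUYMGAART, F. (2007). Convergence rates of general regularization methods for statistical inverse problems and applications. *SIAM J. Numer. Anal.* **45** 2610–2636.

COX, D. D. (1988). Approximation of method of regularization estimators. *Ann. Statist.* **16** 694–712.

GOTTLIEB, D. and ORSZAG, S. A. (1977). *Numerical Analysis of Spectral Methods.* SIAM, Philadelphia.

KENT, D. and RUPPERT, D. (2022). Smoothness-penalized deconvolution (SPeD) of a density estimate. arXiv:2205.09800.

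LUKAS, M. A. (1988). Convergence rates for regularized solutions. *Math. Comp.* **51** 107–131.

MAIR, B. A. and RUYMGAART, F. H. (1996). Statistical inverse estimation in Hilbert scales. *SIAM J. Appl. Math.* **56** 1424–1444.

MEISTER, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16** 63–76.

NYCHKA, D. (1995). Splines as local smoothers. *Ann. Statist.* **23** 1175–1197.

NYCHKA, D. and COX, D. D. (1989). Convergence rates for regularized solutions of integral equations from discrete noisy data. *Ann. Statist.* **17** 556–572.

RICE, J. and ROSENBLATT, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* **11** 141–156.

SLEPIAN, D. and POLLAK, H. O. (1961). Prolate spheroidal wave functions, Fourier analysis and uncertainty, I. *Bell System Tech. J.* **40** 43–63.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.

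UTRERAS, F. I. (1988). Boundary effects on convergence rates for Tikhonov regularization. *J. Approx. Theory* **54** 235–249.
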